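\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{A Short Proof of the Local Power Bound for Honest Confidence Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{freeman} shows that an honest confidence interval cannot guarantee power above its level
against alternatives of smaller order than the bias bound, and that its guaranteed power stays
below one within twice that bound. This paper proves both statements at once by evaluating two
distributions on a single event. The proof uses only the definitions of honesty and total
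variation. The power of the bias-aware interval and the Gaussian power bound also receive short
direct proofs. An example attains the main bound, and shows that the confounding assumption must
be imposed on the side of the truth where the alternative lies.
\end{abstract}

\section{Introduction}

An honest confidence interval covers its target uniformly over a class of distributions. When two
members of the class have different targets but generate similar data, the interval must often
contain the wrong one. The main theorem of \citet[Theorem~5]{freeman} expresses this as a bound on
local power. Let the bias bound $\bar B$ satisfy $n^{\delta}\bar B\to\bar b$, and consider the
false value $A_n=\beta_0+\xi n^{-\rho}$. Under a least-favourable nuisance, every honest interval
excludes $A_n$ with limiting probability at most $\alpha$ if $\delta<\rho$, and at most
$\alpha+\tau(|\xi|/2\bar b)$ if $\delta=\rho$ and $|\xi|<2\bar b$. The function $\tau$ measures
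how well the data can separate the two targets.

The proof given here reads one event in two ways. Excluding $A_n$ is a correct rejection when the
target is $\beta_0$, and a failure of coverage when the target is $A_n$. As a toy example, let two
distributions have targets $0$ and $1$, and let them differ by at most $0.1$ on every event. A
$95\%$ interval omits $1$ with probability at most $0.05$ under the second distribution, hence at
most $0.15$ under the first. Theorem~\ref{thm:main} is this calculation followed by one limit.

Freeman's proof is itself a short two-point argument, and the gain on that theorem is one of
economy, not a new method. His proof derives an inequality for $[0,1]$-valued tests by integrating
over the positive part of a signed measure, and then passes to the limit in each regime. The proof
below needs no auxiliary inequality and no integration, treats both regimes together, and does not
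use monotonicity of $\tau$. More is saved on the companion results. One expansion replaces the
three endpoint calculations for the bias-aware interval (Proposition~\ref{prop:ba}). One pointwise
inequality gives the Gaussian bound without Le~Cam's theorem for transferring tests to a limit
experiment (Proposition~\ref{prop:gauss}). The three proofs are independent of each other, and
none uses a result from \citet{freeman}.

\subsection*{Related literature}

Bounding power by size plus total variation is classical. It appears in \citet{kraft}, who credits
Le~Cam, and underlies the impossibility results of \citet{bahadur} and \citet{romano}.
\citet{bertanha} organise this literature, and their Theorem~3 and Remark~5 give the coverage of
false values at zero distance. Moving a coverage event from one distribution to a nearby one is the
device by which \citet{low} bounds expected length, and it is borrowed here.

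The truncated likelihood ratio in Proposition~\ref{prop:gauss} is the Lagrangian form of the
argument of \citet{neyman}; see \citet{tabri} for a recent treatment. For Gaussian models over
convex classes, least-favourable pairs and the resulting optimal intervals and tests are developed
by \citet{donoho} and \citet{armstrong}. The formulation in three regimes, and the statements
reproved below, are due to \citet{freeman}.

\section{Main result}

Fix $\alpha\in(0,1)$, and let $z_p=\Phi^{-1}(p)$ be the standard normal quantile. The sampling rate
is $n^{-\epsilon}$, and the bias bound $\bar B=\bar B_n$ is a positive sequence of exact order
$n^{-\delta}$, with $\delta\ge0$. The true value is $\beta_0$ and the tested value is
\begin{align*}
A_n=\beta_0+\Delta_n,\qquad \Delta_n=\xi n^{-\rho},\qquad \rho\in[0,\epsilon].
\end{align*}
The local power of an interval $\mathcal B_n$ is the probability, under $\beta_0$, of the event
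\begin{align*}
E_n=\{A_n\notin\mathcal B_n\}.
\end{align*}
Section~\ref{sect:ba} computes this probability for the bias-aware interval.
Section~\ref{sect:minimax}, which can be read on its own, proves the main theorem.

\subsection{Local power of the bias-aware interval}\label{sect:ba}

\begin{assumption}\label{ass:est}
The estimator satisfies $\hat\beta-\beta_0=\hat B+O_p(n^{-\epsilon})$ with $|\hat B|\le\bar B$, and
$se(\hat\beta)=O_p(n^{-\epsilon})$.
\end{assumption}

\begin{proposition}[Three regimes]\label{prop:ba}
Under Assumption~\ref{ass:est}, let
$\mathcal B_n=[\hat\beta\pm(\bar B+z_{1-\alpha/2}\,se(\hat\beta))]$.
\begin{enumerate}
\item[(i)] If $\delta<\rho$ and $\hat B/\bar B\xrightarrow{p}c\in(-1,1)$, then $\Pr(E_n)\to0$. Here
$\xi$ may vary with $n$, provided $\xi=o(n^{\rho-\delta})$.
\item[(ii)] If $\delta<\rho<\epsilon$, $\xi\ne0$ and $\hat B=c\bar B+o_p(n^{-\epsilon})$ with
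$c=\pm1$, then $\Pr(E_n)\to\mathbf 1\{c\xi<0\}$.
\item[(iii)] Let $\delta\ge\rho$ and $n^{\rho}(\bar B,\hat B)\xrightarrow{p}(b,m)\in\mathbb R^2$. If
$\rho<\epsilon$ and $|\xi-m|\ne b$, then $\Pr(E_n)\to\mathbf 1\{|\xi-m|>b\}$. If $\rho=\epsilon$,
$n^{\epsilon}se(\hat\beta)\xrightarrow{p}\sigma>0$ and
$n^{\epsilon}(\hat\beta-\beta_0-\hat B)\xrightarrow{d}G\sim N(0,\sigma^2)$, then
\begin{align*}
\Pr(E_n)\to\Pr\{|G+m-\xi|>b+z_{1-\alpha/2}\,\sigma\}.
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
The event $E_n$ is $\{D_n>0\}$, where by the triangle inequality
\begin{align*}
D_n:=|\hat\beta-A_n|-\bar B-z_{1-\alpha/2}\,se(\hat\beta)
=|\hat B-\Delta_n|-\bar B+O_p(n^{-\epsilon}).
\end{align*}
In (i), both $\Delta_n$ and $n^{-\epsilon}$ are $o(\bar B)$, so $D_n/\bar B\xrightarrow{p}|c|-1<0$.
In (ii), eventually $|\Delta_n|\le\bar B$, so $|c\bar B-\Delta_n|-\bar B=-c\Delta_n$ and
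$n^{\rho}D_n\xrightarrow{p}-c\xi$. In (iii) with $\rho<\epsilon$,
$n^{\rho}D_n\xrightarrow{p}|\xi-m|-b\neq0$. With $\rho=\epsilon$, Slutsky's lemma applied to the
definition of $D_n$ gives $n^{\epsilon}D_n\xrightarrow{d}|G+m-\xi|-b-z_{1-\alpha/2}\,\sigma$, and
this limit has no atom at zero.
\end{proof}

Theorem~2 of \citet{freeman} is part~(i) with $c=0$, his Theorem~3 follows from parts~(i) and~(ii),
and his Theorem~4 is part~(iii) with $(b,m)=(\bar b,c\bar b)$. If $\delta>\rho$, part~(iii) applies
with $b=m=0$, and the bias bound has no effect on limiting power.

\subsection{The minimax bound for honest intervals}\label{sect:minimax}

The data have distribution $P^{(n)}_{\beta,\theta}$, with target $\beta\in\mathbb R$ and nuisance
$\theta\in\mathcal C_n$. As in \citet{freeman}, total variation is
$TV(P,Q)=\sup_E|P(E)-Q(E)|$, the supremum running over all events.

\begin{definition}[Honesty]\label{def:honest}
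A sequence of intervals $\mathcal B_n$ is honest if $\limsup_n\alpha_n\le\alpha$, where
\begin{align*}
\alpha_n=\sup_{\beta\in\mathbb R,\ \theta\in\mathcal C_n}
P^{(n)}_{\beta,\theta}\{\beta\notin\mathcal B_n\}.
\end{align*}
\end{definition}

\begin{assumption}[Confounding in direction $d\in\{-1,1\}$]\label{ass:conf}
For some sequence $r_n\to0$ and some continuous nondecreasing $\tau:[0,1]\to[0,1-\alpha)$ with
$\tau(0)=0$, the following holds. Whenever $0\le d\Delta\le2\bar B$, some
$\theta_0,\theta_1\in\mathcal C_n$ satisfy
\begin{align*}
TV\big(P^{(n)}_{\beta_0,\theta_0},\,P^{(n)}_{\beta_0+\Delta,\theta_1}\big)
\le\tau\big(|\Delta|/2\bar B\big)+r_n.
\end{align*}
\end{assumption}

With $d=1$ this is Assumption~3 of \citet{freeman}. With $d=-1$ it is the mirror image, which his
proof uses when it treats $\xi<0$ by symmetry. Section~\ref{sect:example} shows that the mirror
image cannot be omitted.

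\begin{theorem}[Honest power; Freeman's Theorem 5]\label{thm:main}
Let $n^{\delta}\bar B\to\bar b\in(0,\infty)$ and $\xi\ne0$, and let Assumption~\ref{ass:conf} hold
in direction $\operatorname{sign}(\xi)$. In each case below there are nuisances
$\theta_{0,n}\in\mathcal C_n$ such that the stated bound holds for every honest $\mathcal B_n$,
with $P_n=P^{(n)}_{\beta_0,\theta_{0,n}}$.
\begin{enumerate}
\item[(i)] If $\delta<\rho$, then $\limsup_nP_n\{A_n\notin\mathcal B_n\}\le\alpha$.
\item[(ii)] If $\delta=\rho$ and $|\xi|<2\bar b$, then
$\limsup_nP_n\{A_n\notin\mathcal B_n\}\le\alpha+\tau(|\xi|/2\bar b)<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The ratio $u_n=|\Delta_n|/2\bar B$ tends to a limit $u<1$, equal to $0$ in (i) and to
$|\xi|/2\bar b$ in (ii). So for large $n$, Assumption~\ref{ass:conf} at $\Delta=\Delta_n$ provides
$P_n$ with target $\beta_0$ and $Q_n$ with target $A_n$. Under $Q_n$ the event $E_n$ is a failure of
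coverage, so
\begin{align}\label{eqn:main}
P_n(E_n)\ \le\ Q_n(E_n)+TV(P_n,Q_n)\ \le\ \alpha_n+\tau(u_n)+r_n.
\end{align}
The upper limit is at most $\alpha+\tau(u)$, where $\tau(0)=0$ and $\tau<1-\alpha$.
\end{proof}

Rate-optimality of the bias-aware interval follows by comparison. When $\rho>\delta$,
Theorem~\ref{thm:main} allows no honest interval a worst-case limiting power above $\alpha$. When
$\rho<\min\{\delta,\epsilon\}$, Proposition~\ref{prop:ba}(iii) gives the bias-aware interval
limiting power one at every $\xi\ne0$.

When all three rates coincide, a Gaussian limit extends the bound beyond $|\xi|<2\bar b$.

\begin{assumption}[Gaussian limit]\label{ass:gauss}
Let $\delta=\rho=\epsilon$ and $n^{\delta}\bar B\to\bar b$. For some $\sigma>0$ and nuisances
$\theta_n(m)\in\mathcal C_n$, the experiments
$\{P^{(n)}_{\beta_0+hn^{-\epsilon},\theta_n(m)}:h\in\mathbb R,\ |m|\le\bar b\}$ converge to
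$\{N(h+m,\sigma^2):h\in\mathbb R,\ |m|\le\bar b\}$.
\end{assumption}

This is Assumption~4 of \citet{freeman}, with the nuisance path indexed by the shift it produces
and the sufficiency clause dropped. Only the definition of convergence of experiments is used
\citep[Definition~9.1]{vdv}: under each index point, any finite collection of likelihood ratios
relative to that point converges in distribution to its counterpart in the limit. The likelihood
ratio $dP/dQ$ means the density of the part of $P$ that is absolutely continuous with respect to
$Q$.

\begin{proposition}[Gaussian power bound; Freeman's Proposition 1]\label{prop:gauss}
Under Assumption~\ref{ass:gauss}, every honest interval satisfies
\begin{align*}
\limsup_{n\to\infty}\ \inf_{\theta\in\mathcal C_n}P^{(n)}_{\beta_0,\theta}(E_n)
\le\Phi(s-z_{1-\alpha}),\qquad s=(|\xi|-2\bar b)_+/\sigma.
\end{align*}
\end{proposition}

\begin{proof}
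Put $m=\operatorname{sign}(\xi)\min\{|\xi|/2,\bar b\}$, and let $P_n$ and $Q_n$ have indices $(0,m)$
and $(\xi,-m)$. Their limiting means differ by $|\xi-2m|=s\sigma$, so under $Q_n$ the ratio
$L_n=dP_n/dQ_n$ converges in distribution to $L=e^{sZ-s^2/2}$, with $Z\sim N(0,1)$. Write
$z=z_{1-\alpha}$ and $k=e^{sz-s^2/2}$. Since
$\min\{L_n,k\}\le L_n\mathbf 1_{E_n^c}+k\mathbf 1_{E_n}$, and $Q_n$ has target $A_n$,
\begin{align*}
\mathrm E_{Q_n}\min\{L_n,k\}\le1-P_n(E_n)+k\alpha_n.
\end{align*}
The function $\min\{\cdot,k\}$ is bounded and continuous on $[0,\infty)$, so the left side tends to
\begin{align*}
\mathrm E\min\{L,k\}=\mathrm E[L\,\mathbf 1\{Z\le z\}]+k\Pr\{Z>z\}=\Phi(z-s)+k\alpha.
\end{align*}
Hence $\limsup_nP_n(E_n)\le1-\Phi(z-s)=\Phi(s-z)$.
\end{proof}

\subsection{Sharpness and the direction of confounding}\label{sect:example}

One example shows both that \eqref{eqn:main} loses nothing and that the direction in
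Assumption~\ref{ass:conf} matters.

\begin{example}[An occasionally revealed target]\label{ex:reveal}
Take any $\tau$ as in Assumption~\ref{ass:conf}, and set
\begin{align*}
t(a)=\begin{cases}
\tau\big((a-\beta_0)/2\bar B\big),&\beta_0\le a\le\beta_0+2\bar B,\\
1,&\text{otherwise}.
\end{cases}
\end{align*}
There is no nuisance. Draw $U$ uniformly on $(0,1)$. If $U<t(\beta)$, the analyst is told that the
target is $\beta$ and reports $\mathcal B_n=\{\beta\}$. Otherwise the analyst sees $U$ and reports
\begin{align*}
\mathcal B_n=\{\beta_0\}\cup\{a:\alpha+t(a)\le U\}.
\end{align*}
\end{example}

The reported set is a compact interval, because $\tau$ is continuous and nondecreasing. It misses
$\beta$ only if $t(\beta)\le U<t(\beta)+\alpha$, so it is honest at every $n$. The data generated
under $\beta$ and under $\beta_0$ coincide unless $U<t(\beta)$, so their total variation distance
is at most $t(\beta)$, and Assumption~\ref{ass:conf} holds with $d=1$ and $r_n=0$. Moreover
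$\bar B$ is the worst-case error of the estimator equal to $\beta$ when this is revealed and to
$\beta_0+\bar B$ otherwise.

Under $\beta_0$ the analyst always sees $U$, and so excludes $A_n\ne\beta_0$ with probability
$\min\{1,\alpha+t(A_n)\}$. For $0<\Delta_n\le2\bar B$ this equals $\alpha+\tau(u_n)$. Both
inequalities in \eqref{eqn:main} are then equalities, and the bound of Theorem~\ref{thm:main} is
attained, whatever $\tau$ is.

For $\xi<0$ the exclusion probability is one. Confounding to the right of $\beta_0$ therefore
implies no bound to its left, and Freeman's assumption has to be read for both signs of $\Delta$
if his theorem is to cover both signs of $\xi$. That reading is automatic when the case $d=1$ holds
at every base point with the same $\tau$ and $r_n$: apply it at $\beta_0-|\Delta|$ and exchange the
two distributions.

\section{Conclusion}

The local power bound for honest intervals is inequality \eqref{eqn:main}, which uses coverage at
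one distribution and total variation on one event. The rates serve only to identify the limit of
$|\Delta_n|/2\bar B$. By Example~\ref{ex:reveal}, no longer argument can obtain a smaller bound
from the same hypotheses. In an application, the substantive task is to verify confounding on each
side of the truth where a loss of power is claimed.

\end{document}
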